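# The Cost of Large Numbers in Fixed-Shape Ontologies of the Description Logic SHOIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard satisfiability in the description logic $\mathcal{SHOIQ}$ is as a function of the numbers in number restrictions. Fix an ontology up to its numbers. Satisfiability is then in NP when the input consists of these numbers and an ABox with cardinality assertions, all numbers being written in binary. For one such ontology the problem is NP-hard, even with an empty ABox and a single variable number that occurs in a single axiom. For empty ABoxes we prove two further results. First, the sets of numbers for which fixed-shape ontologies are satisfiable are exactly the polynomially bounded Diophantine sets. Second, satisfiability up to a relative tolerance $1/q$ in the numbers can be decided deterministically in time polynomial in $q$ and the number of digits, where the polynomial depends on the shape. The results also hold for finite satisfiability and for two-variable logic with counting.

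## 1 Introduction

Description logics (DLs) provide the logical basis of the ontology language OWL. Their number restrictions say that an object has at least or at most $n$ successors of some kind, and $n$ may be large: a parliament has 460 members, and a city has at least 1,800,000 residents. The DL $\mathcal{SHOIQ}$ combines number restrictions ($\mathcal Q$) with transitive roles ($\mathcal S$), role hierarchies ($\mathcal H$), nominals ($\mathcal O$) and inverse roles ($\mathcal I$).

A traditional tableau algorithm creates $n$ nodes for a restriction $\geq n\,r.C$, which is exponential in the number of digits of $n$. To make reasoning scale with the numbers, Faddoul and Haarslev [7] combined tableaux for $\mathcal{SHOQ}$ with integer programming. Nguyen [14] and Nguyen and Golińska-Pilarek [15] used integer linear feasibility checking in tableaux for $\mathcal{SHIQ}$ and $\mathcal{SHOQ}$ that are complexity-optimal for unary numbers. We ask how far scalability in the numbers can be achieved, by any method, when nominals and inverse roles are both present.

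The known bounds do not answer this question. Satisfiability is NExpTime-complete for $\mathcal{SHOIQ}$ and for the two-variable logic with counting $\mathcal C^2$, in either coding of numbers [19, 17]. The lower bound needs only small numbers. Pratt-Hartmann [18] proved that the data complexity of $\mathcal C^2$ is NP-complete, but there all numbers are constants and the data are ground literals. For binary numbers in the input, we know of no earlier upper bound below NExpTime, even when everything else is fixed.

We call an ontology whose numbers may be parameters a *template*. Table 1 lists our results for a fixed template. They hold for $\mathcal{SHOIQ}$ and $\mathcal C^2$, over arbitrary and over finite models.

| Input | Complexity of satisfiability |
|---|---|
| binary parameter values and an ABox with binary cardinality assertions | in NP |
| binary parameter values only | NP-complete for some template |
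| unary parameter values only | in P |
| binary parameter values only, with tolerance $1/q$ | polynomial in $q$ and the number of digits |

**Table 1.** Results for a fixed template. The polynomials depend on the template.

We also characterize what templates can say about their parameters: they define exactly the polynomially bounded Diophantine sets. In particular, an ontology can express that one of its numbers is composite.

The upper bounds rest on one structural fact. If there is a model, then there is one that is described by blocks of elements and the numbers of edges between them, where the number of blocks does not depend on the values of the numbers. We call such a description a *blueprint*.

Several ingredients come from earlier work. Message types, silent types and the exchange of edges between elements of equal type are used by Pratt-Hartmann [17], whose bound on the number of local configurations grows with the numbers. Balancing colours along Euler tours is classical (see de Werra [5]), and our parity argument follows Eisenbrand and Shmonin [6]. Kopczyński and Tan [10] describe finite models of a $\mathcal C^2$ sentence by regular graphs and obtain linear conditions when the numbers are fixed; see [3, 4] for related logics. Bounding cardinalities through a nominal is due to Tobies [19]. Products are represented by stars of equal degree in [1, 2], for undecidable logics that can compare cardinalities directly.

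Section 2 fixes notation and recalls three facts on integer feasibility. Section 3 shows why linear constraints do not suffice for $\mathcal{SHOIQ}$. Section 4 presents blueprints, the decision procedures and the main theorems. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Semantics of $\mathcal{SHOIQ}$ and $\mathcal C^2$

Let $p_1,\dots,p_k$ be *parameters*, ranging over $\mathbb N=\{0,1,\dots\}$. A *bound* is an integer or an expression $p_i+c$ with an integer $c$.

A *role* is a role name $r$ or its inverse $r^-$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. We assume that it is closed under inverting all roles of an axiom, and we write $\sqsubseteq_{\mathcal R}$ for the reflexive and transitive closure of its inclusions. A role $R$ is *transitive* if $R\circ R\sqsubseteq R$ is in $\mathcal R$. A role $S$ is *simple* if no transitive $R$ satisfies $R\sqsubseteq_{\mathcal R}S$.

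*Concepts* are given by the following grammar, where $A$ is a concept name, $a$ an individual name, $t$ a bound and $S$ a simple role:

$$C,D::=\top\mid\bot\mid A\mid\neg A\mid\{a\}\mid\neg\{a\}\mid C\sqcap D\mid C\sqcup D\mid\exists R.C\mid\forall R.C\mid{\geq}t\,S.C\mid{\leq}t\,S.\neg C .$$

Here every constructor is monotone in $C$ and $D$. Concepts with unrestricted negation can be brought into this form, each bound changing by at most one, so we use them freely. We write ${=}t\,S.C$ for $({\geq}t\,S.C)\sqcap({\leq}t\,S.C)$.

A *TBox* $\mathcal T$ is a finite set of concepts that must hold at every element, and $C\sqsubseteq D$ stands for $\neg C\sqcup D$. The semantics is the usual one, without the unique name assumption. For negative $t$, an at-least restriction is true and an at-most restriction is false.

A *template* is a pair $\mathcal K=\langle\mathcal R,\mathcal T\rangle$. It is in $\mathcal{ALCOIQ}$ if $\mathcal R=\emptyset$. For $\bar n\in\mathbb N^k$, the ontology $\mathcal K(\bar n)$ results from substituting $n_i$ for $p_i$. An *ABox* for $\mathcal K$ is a finite set of assertions

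$$a:A,\qquad r(a,b),\qquad a\doteq b,\qquad a\not\doteq b,\qquad a:({\geq}l\,S.A),\qquad a:({\leq}l\,S.A).$$

The individuals and the numbers $l\in\mathbb N$ are arbitrary. The concept and role names come from $\mathcal K$, the role $S$ is simple, and $A$ may also be $\top$. Complex concepts can be used by naming them in the TBox.

A *$\mathcal C^2$ template* $\Phi$ is a constant-free sentence with the variables $x,y$, unary and binary predicates, and equality. It is built from literals by $\wedge$, $\vee$, $\exists^{\geq t}y\,\psi$, $\exists^{\leq t}y\,\neg\psi$ and the same quantifiers over $x$. The ordinary quantifiers are the cases $\exists^{\geq1}y\,\psi$ and $\exists^{\leq0}y\,\neg\psi$. *Data* for $\Phi$ are a finite set of ground literals and of assertions $\exists^{\geq l}y\,r(a,y)$ and $\exists^{\leq l}y\,r(a,y)$, over equality and the predicates of $\Phi$.

For a template $\mathcal K$ of either kind, $\mathrm{Sat}(\mathcal K)$ is the set of all $\bar n$ such that $\mathcal K(\bar n)$ has a model. The set $\mathrm{FinSat}(\mathcal K)$ is defined likewise with finite models.

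Let $q\geq2$ be an integer. The *$q$-relaxation* of $\mathcal K(\bar n)$ replaces every positive bound $t$ by $t-\lfloor t/q\rfloor$ in at-least restrictions and by $t+\lfloor t/q\rfloor$ in at-most restrictions. By monotonicity it follows from $\mathcal K(\bar n)$. Bounds below $q$ are not changed.

### 2.2 Integer Feasibility Problems

We use three published results.

- **(F1)** Suppose that a system of $\mu$ linear equations in $\nu$ unknowns has integer coefficients and right-hand sides of absolute value at most $a$. If it has a solution over $\mathbb N$, then it has one with all values at most $\nu(\mu a)^{2\mu+1}$ [16].
- **(F2)** For every fixed number of unknowns, one can decide in polynomial time whether a system of integer linear inequalities has an integer solution, and find one if it does [11].
- **(F3)** Given $a,b,c\in\mathbb N$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution over $\mathbb N$ [12].

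A set $Z\subseteq\mathbb N^k$ is (polynomially) *bounded Diophantine* if there are a polynomial $P$ over $\mathbb Z$ and a polynomial $Q$ over $\mathbb N$ such that

$$Z=\{\bar n\mid P(\bar n,y_1,\dots,y_l)=0\text{ for some natural numbers }y_1,\dots,y_l\leq Q(\bar n)\}.$$

## 3 The Linear Method and Its Problems

The tableaux of [14, 15] record each kind of successor once and use an unknown for its multiplicity. The numbers of the ontology enter the resulting linear constraints only as right-hand sides, and the number of unknowns is bounded independently of them. For a fixed template, (F2) therefore makes each feasibility test polynomial in the number of digits.

Any fixed Boolean combination of such tests defines a set of parameter values in Presburger arithmetic. With one parameter, this set is ultimately periodic. The next example shows that $\mathcal{ALCOIQ}$ goes beyond such sets.

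**Example 3.1.** Consider the template

$$\begin{aligned}
&\{o\}\sqsubseteq({=}p\,r.B)\sqcap({=}p\,r.W)\sqcap({\geq}2\,r.L), &&B\sqcup W\sqsubseteq\exists r^-.\{o\},\qquad B\sqcap W\sqsubseteq\bot,\\
&L\sqsubseteq({=}p\,r.B)\sqcap({=}p\,r.((B\sqcap\neg X)\sqcup W))\sqcap({\geq}2\,r.W), &&W\sqsubseteq({=}1\,r^-.L).
\end{aligned}$$

In a model for $p=n$ we have $|B|=|W|=n$. Every element of $L$ is linked to all of $B$, so it has exactly $|B\cap X|$ successors in $W$. These sets of successors partition $W$. Hence $n=|L|\cdot|B\cap X|$, and both factors are at least 2. Conversely, every such factorization gives a model. The template is satisfiable exactly when $n$ is composite. □

In fact, every bounded Diophantine set can be encoded, with one axiom for each parameter.

**Lemma 3.2.** *From polynomials defining a bounded Diophantine set $Z\subseteq\mathbb N^k$ one can construct an $\mathcal{ALCOIQ}$ template $\mathcal K$ with $\mathrm{Sat}(\mathcal K)=\mathrm{FinSat}(\mathcal K)=Z$. It has one role name and one nominal. Each parameter $p_i$ occurs only in the axiom $E_i\sqsubseteq({=}p_i\,r.\top)$, and all other bounds are 1.*

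An upper bound faces two difficulties. The number of edges between two sets is limited by the product of their sizes, so the constraints are not linear. Moreover, the number of ways in which an element can divide its successors among the available kinds is exponential in the number of digits. We cannot afford one unknown for each of them.

## 4 Blueprints for $\mathcal{SHOIQ}$

We define blueprints and explain why few blocks suffice. After two examples, we give the procedures and state their properties.

### 4.1 Data Structures and the Framework

A standard translation (cf. [9]) allows us to work in $\mathcal C^2$.

**Lemma 4.1.** *For every $\mathcal{SHOIQ}$ template $\mathcal K$ there are a $\mathcal C^2$ template $\Phi$ and a polynomial-time map from ABoxes $\mathcal A$ to data $\mathcal D$, sending $\emptyset$ to $\emptyset$, such that for all $\bar n$, $\mathcal K(\bar n)\cup\mathcal A$ and $\Phi(\bar n)\cup\mathcal D$ have models over the same domains. The same holds for their $q$-relaxations.*

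From now on we fix a $\mathcal C^2$ template $\Phi$. An *instance* consists of $\bar n$ and data $\mathcal D$. Let $c_0\geq1$ be an integer that bounds the integers written in $\Phi$. Let $N$ be the sum of $c_0$, $n_1,\dots,n_k$ and the numbers in $\mathcal D$. Thus no bound of the instance exceeds $N$.

**Normal form.** We build a quantifier-free conjunction $\alpha(x,y)$ and a set of *rules*. A rule $\langle A,f,\bowtie,t\rangle$, where $\bowtie$ is $\geq$ or $\leq$, demands that every element of $A$ have $\bowtie t$ successors along $f$.

Repeatedly take an innermost quantified subformula, say one that binds $y$, and replace it by $A(x)$. Here $A$ and the binary predicate $f$ below are fresh.

- For $\exists^{\geq t}y\,\psi$, add the conjunct $f(x,y)\to\psi$ and the rule $\langle A,f,\geq,t\rangle$.
- For $\exists^{\leq t}y\,\neg\psi$, add the conjunct $A(x)\to\psi\vee f(x,y)$ and the rule $\langle A,f,\leq,t\rangle$.

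Quantifiers over $x$ are treated symmetrically. The quantifier-free formula left at the end is also added to $\alpha$.

For each binary predicate $r$ of $\Phi$, add the conjuncts $f_r^{\geq}(x,y)\to r(x,y)$ and $A_r(x)\wedge r(x,y)\to f_r^{\leq}(x,y)$, again with fresh predicates. In the data, replace $\exists^{\geq l}y\,r(a,y)$ by $\exists^{\geq l}y\,f_r^{\geq}(a,y)$. Replace $\exists^{\leq l}y\,r(a,y)$ by $A_r(a)$ and $\exists^{\leq l}y\,f_r^{\leq}(a,y)$.

Let $f_1,\dots,f_m$ be the fresh binary predicates. An *$N$-model* is a structure that satisfies $\forall x\forall y\,\alpha$, the rules and the rewritten data, and in which every element has at most $N$ successors along each $f_h$. The instance has models and $N$-models over the same domains (Lemma A.1). Note that $\alpha$ and $m$ depend only on $\Phi$.

**Types.** A *1-type* is a maximal consistent set of literals in $x$. A *2-type* is a maximal consistent set of literals in $x,y$ that contains $x\neq y$. Let $\Pi$ be the set of 1-types satisfying $\alpha(x,x)$. Let $\Theta$ be the set of 2-types satisfying $\alpha(x,x)$, $\alpha(x,y)$, $\alpha(y,x)$ and $\alpha(y,y)$.

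For $\tau\in\Theta$, the 1-types of $x$ and $y$ in $\tau$ are its *source* and *target*. The 2-type $\tau^-$ results from exchanging $x$ and $y$.

A model of $\forall x\forall y\,\alpha$ is the same thing as a *coloured graph*. This is a nonempty set with colours $\mathrm{tp}(u)\in\Pi$ and, for $u\neq v$, $\mathrm{tp}(u,v)\in\Theta$, such that $\mathrm{tp}(u,v)$ has source $\mathrm{tp}(u)$ and $\mathrm{tp}(v,u)=\mathrm{tp}(u,v)^-$. Let $\deg_\tau(u)$ be the number of $v$ with $\mathrm{tp}(u,v)=\tau$, and let $\deg(u)=(\deg_\tau(u))_{\tau\in\Theta}$.

As in [17], $\tau\in\Theta$ is a *message type* if it contains some $f_h(x,y)$. It is *silent* if neither $\tau$ nor $\tau^-$ is a message type. Let $M$ be the set of message types. The *star* of $u$ is $\mathrm{st}(u)=(\deg_\tau(u))_{\tau\in M}$. An element with 1-type $\pi$ and star $d\in\mathbb N^M$ has

$$\mathrm{cnt}_h(\pi,d)=[f_h(x,x)\in\pi]+\sum_{\tau\ni f_h(x,y)}d_\tau$$

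successors along $f_h$, where the bracket is 1 or 0.

We call $d$ *admissible for $\pi$* if $\mathrm{cnt}_h(\pi,d)\leq N$ for all $h$, and $\mathrm{cnt}_h(\pi,d)\bowtie t$ for every rule $\langle A,f_h,\bowtie,t\rangle$ with $A(x)\in\pi$. Admissibility is a conjunction of linear inequalities in $d$. It implies that the entries of $d$ sum to at most $mN$.

An infinite model will be described by a finite part, some of whose elements are copied indefinitely. The next definition says what may be copied.

**Definition 4.2.** A *mode* is a pair of sets $\Pi_\infty\subseteq\Pi$ and $M_\infty\subseteq M$ such that:

- every $\tau\in M_\infty$ has its source and target in $\Pi_\infty$;
- if $\tau\in M_\infty$ and $\tau^-\in M$, then $\tau^-\in M_\infty$;
- for all $\pi,\pi'\in\Pi_\infty$, possibly equal, some silent type has source $\pi$ and target $\pi'$.

A type $\tau\in\Theta$ with target in $\Pi_\infty$ is *copyable* if $\tau\notin M\setminus M_\infty$. A type with target outside $\Pi_\infty$ is *copyable* if $\tau^-\notin M$. The *empty mode* has $\Pi_\infty=M_\infty=\emptyset$. □

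Silent types are always copyable. Below, $\delta_{ij}$ is 1 if $i=j$ and 0 otherwise.

**Definition 4.3.** A *blueprint* for an instance consists of:

- a mode, a finite nonempty set of *blocks*, and a map $\iota$ from the individuals of the data to blocks;
- for each block $i$, a type $\pi_i\in\Pi$, an integer size $s_i\geq1$ and vectors $d_i,z_i\in\mathbb N^M$;
- for all blocks $i,j$ and all $\tau\in\Theta$, a number $e_{ij}^\tau\in\mathbb N$.

It must satisfy the following conditions.

- **(L1)** $e_{ij}^\tau=e_{ji}^{\tau^-}$. If $\tau=\tau^-$, then $e_{ii}^\tau$ is even. If the source of $\tau$ is not $\pi_i$, then $e_{ij}^\tau=0$.
- **(L2)** $d_i+z_i$ is admissible for $\pi_i$. If $z_{i\tau}>0$, then $\tau\in M_\infty$ and $\tau$ has source $\pi_i$.
- **(L3)** Every block $\iota(a)$ has size 1, and the rewritten data hold in the following sense. Equalities and inequalities are evaluated on $\iota$. Any other literal is true in $\pi_i$ if its individuals are all mapped to $i$. It is true in every $\tau$ with $e_{ij}^\tau>0$ if they are mapped to distinct blocks $i,j$. The number of $f_h$-successors of $a$ is taken to be $\mathrm{cnt}_h(\pi_i,d_i+z_i)$, where $i=\iota(a)$.
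- **(L4)** Call $i$ a *prototype block* if $\pi_i\in\Pi_\infty$ and $e_{ij}^\tau=0$ for all $j$ and all non-copyable $\tau$. Each $\pi\in\Pi_\infty$ is the type of a prototype block. For each $\tau\in M_\infty$, some prototype block $i$ has $d_{i\tau}+z_{i\tau}>0$.
- **(Q1)** $\sum_{\tau\in\Theta}e_{ij}^\tau=s_i(s_j-\delta_{ij})$ for all $i,j$.
- **(Q2)** $\sum_j e_{ij}^\tau=s_i\,d_{i\tau}$ for all $i$ and all $\tau\in M$.

The *entries* of the blueprint are the numbers $s_i$, $d_{i\tau}$, $z_{i\tau}$ and $e_{ij}^\tau$. □

**Explanation 1.** Block $i$ stands for $s_i$ elements with type $\pi_i$ and star $d_i$. The entry $e_{ij}^\tau$ counts the ordered pairs of colour $\tau$ from block $i$ to block $j$. Condition (Q1) gives each pair one colour, and (Q2) counts the messages of a block in two ways. The vector $z_i$ lists the messages that each element still has to send into the infinite part. In the empty mode, $z_i=0$ and (L4) is void. □

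### 4.2 Techniques for Dealing with Large Numbers

Our main tool is the following operation.

**Lemma 4.4 (Exchange).** *Let $u\neq v$ have the same 1-type in a finite coloured graph. The pairs that meet $\{u,v\}$ can be recoloured so that:*

1. *$\deg(w)$ is unchanged for all $w\notin\{u,v\}$;*
2. *$\deg(u)+\deg(v)$ is unchanged;*
3. *$|\deg_\tau(u)-\deg_\tau(v)|\leq1$ for all $\tau\in\Theta$.*

We use it in both directions. To obtain a model from a blueprint, we distribute the colours arbitrarily and then even out the degrees within each block.

To obtain a blueprint from a model, we apply it to elements whose degree vectors agree modulo 2. Both then receive the midpoint of the two vectors, and admissibility is kept by convexity. When no such step makes progress, each 1-type has at most one degree vector for each parity pattern. The number of these patterns does not depend on $N$.

### 4.3 Illustrative Examples

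For readability, the examples ignore the fresh predicates of the normal form.

**Example 4.5.** Take the template of Example 3.1 with $n=ab$ and $a,b\geq2$. Use the empty mode and five blocks for $\{o\}$, $L$, $B\sqcap X$, $B\sqcap\neg X$ and $W$, of sizes $1$, $a$, $b$, $n-b$ and $n$. Let $\rho$ be the type of an $r$-edge from $L$ to $W$. Condition (Q2) gives $e_{LW}^\rho=a\cdot b$ and $e_{WL}^{\rho^-}=n\cdot1$, and (L1) equates them. By (Q1), the remaining $an-n$ pairs between these blocks carry no edge. The description has $O(\log n)$ bits. □

**Example 4.6.** The axioms $\{o\}\sqsubseteq\forall r^-.\bot$ and $\top\sqsubseteq({\geq}p\,r.\top)\sqcap({\leq}1\,r^-.\top)$ have only infinite models for $p=n\geq1$. Use three blocks of sizes $1$, $n$ and $n^2$ for the first three levels of the tree below $o$. The outgoing edges of the third level are recorded in $z_3$. The second block is not a prototype block, because its elements receive messages from $o$. The third block is one, and copies of its elements form the rest of the tree. □

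### 4.4 The Procedures

Let

$$\kappa_0=|\Pi|+|\Theta|+|\Pi|\cdot4^{|\Theta|},\qquad H(\kappa)=(2\kappa N)^{c\kappa^2},$$

where $c$ is the constant of Lemma 4.8 below. For finite satisfiability, both procedures use only the empty mode.

**The exact procedure.** Let $\ell$ be the number of individuals in the data. Guess the components of a blueprint with $\kappa\leq\kappa_0+\ell$ blocks and entries at most $H(\kappa)$. Accept if they satisfy Definition 4.3.

The second procedure is deterministic. It takes $\bar n$ and $q\geq2$, and the data are empty. Put $\theta=\max(1,|\Theta|)$ and $\eta=1/(10\theta q)$.

**Definition 4.7.** An equation (Q1) is *heavy* if $s_i,s_j>12\theta q$. An equation (Q2) is *heavy* if $d_{i\tau}>2q$. A *$q$-blueprint* is defined like a blueprint, except that in a heavy equation the left side divided by the right side need only lie in $[1-\eta,1+\eta]$. □

**The approximate procedure.**

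1. Cover $\{0,\dots,H(\kappa_0)\}$ by disjoint integer intervals, called *buckets*. Each number up to $12\theta q$ forms its own bucket. The later buckets are consecutive intervals $[a,\lfloor(1+\eta/8)a\rfloor]$.
2. Go through all choices of a mode, at most $\kappa_0$ blocks, their types, and a bucket for each entry. The buckets determine which equations are heavy and whether (L4) holds. If (L4) holds:
   - (a) Form the system consisting of the bucket constraints, $s_i\geq1$, (L1), (L2), and the equations (Q1) and (Q2) that are not heavy.
   - (b) Compute one integer solution, if there is one. If it is a $q$-blueprint, stop with the answer "the $q$-relaxation is satisfiable".
3. If no choice succeeds, answer "unsatisfiable".

**Explanation 2.** In an equation that is not heavy, one factor of the product lies in a one-element bucket and is therefore known. So the system of step 2(a) is linear, with one extra unknown for each parity condition. The buckets keep the error in heavy equations small. That error is later absorbed by colours that occur many times at each element, so small degrees remain exact. □

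### 4.5 Properties of Blueprints

**Lemma 4.8 (Complexity).** *There is a positive integer $c$, depending only on $\Phi$, with the following property. If an instance has a blueprint with $\kappa$ blocks, then it has one with the same mode and blocks whose entries are at most $(2\kappa N)^{c\kappa^2}$.*

**Theorem 4.9 (Soundness and Completeness).** *An instance with a blueprint is satisfiable. If the mode is empty, it has a model with $\sum_i s_i$ elements. Conversely, a satisfiable instance with $\ell$ individuals has a blueprint with at most $\kappa_0+\ell$ blocks. If it is finitely satisfiable, the mode can be taken to be empty.*

These two statements yield the main results.

**Theorem 4.10.** *Fix a template $\mathcal K$ of $\mathcal{SHOIQ}$ or $\mathcal C^2$. Given $\bar n$ and an ABox (respectively, data) $\mathcal A$, with all numbers in binary, satisfiability and finite satisfiability of $\mathcal K(\bar n)\cup\mathcal A$ are in NP. For some one-parameter template of the form in Lemma 3.2, both problems are NP-complete even for $\mathcal A=\emptyset$.*

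**Theorem 4.11.** *For each of the logics $\mathcal{ALCOIQ}$, $\mathcal{SHOIQ}$ and $\mathcal C^2$, the sets $\mathrm{Sat}(\mathcal K)$ of its templates are exactly the bounded Diophantine sets. The same holds for the sets $\mathrm{FinSat}(\mathcal K)$.*

**Theorem 4.12.** *Fix a template $\mathcal K$ of $\mathcal{SHOIQ}$ or $\mathcal C^2$. Given $\bar n$ and $q\geq2$, the approximate procedure runs in time polynomial in $q$ and the binary length of $\bar n$. It returns one of the statements "$\mathcal K(\bar n)$ is unsatisfiable" and "the $q$-relaxation of $\mathcal K(\bar n)$ is satisfiable", and the returned statement is true. The same holds for finite satisfiability.*

If $q$ exceeds all bounds, the relaxation changes nothing. By Theorem 4.10, the dependence on $q$ therefore cannot be made polynomial in $\log q$ for all templates unless P = NP.

**Corollary 4.13.** *Let $\mathcal K$ be a fixed template of $\mathcal{SHOIQ}$ or $\mathcal C^2$.*

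1. *Membership in $\mathrm{Sat}(\mathcal K)$ and in $\mathrm{FinSat}(\mathcal K)$ is in P when $\bar n$ is given in unary.*
2. *If $\mathcal K(\bar n)$ has a finite model, it has one of size polynomial in $n_1+\dots+n_k$.*

*In contrast, it is undecidable whether a given $\mathcal{ALCOIQ}$ template is satisfiable for some values of its parameters.*

## 5 Conclusions

For a $\mathcal{SHOIQ}$ ontology of fixed shape, binary numbers in the ontology and in the ABox keep satisfiability within NP, the bound already known for plain data. A single number can also make the problem NP-hard. Unless P = NP, no exact reasoner for $\mathcal{SHOIQ}$ is polynomial in the number of digits for every shape. For empty ABoxes, integer linear feasibility checking does achieve this once any fixed relative tolerance is allowed.

These are complexity results. The constant $\kappa_0$ is doubly exponential in the size of the $\mathcal C^2$ template, and the degree of the polynomial in Theorem 4.12 depends on it. We do not know whether certificates of singly exponential size in the template and polynomial size in the remaining input exist.

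## A Appendix: Proofs

### A.1 Translation and Normal Form

**Proof of Lemma 4.1.** For a role $R$, let $\mathrm{Sub}(R)=\{S\mid S\sqsubseteq_{\mathcal R}R\}$. Let $L_R$ be the union of $\mathrm{Sub}(R)$ and the languages $\mathrm{Sub}(R')^+$ for transitive $R'\sqsubseteq_{\mathcal R}R$. This language is regular. In a model of $\mathcal R$, a pair is in $R$ iff it is joined by a path with label in $L_R$.

Process the original occurrences of concepts $\forall R.C$, innermost first. Take a finite automaton for $L_R$ with initial state $g_0$, and a fresh concept name $X_g$ for each state $g$. Replace the occurrence by $X_{g_0}$. Add $X_g\sqsubseteq\forall S.X_{g'}$ for each transition from $g$ to $g'$ on $S$, and add $\bigsqcup_{g\text{ final}}X_g\sqsubseteq C$. At the end, delete the transitivity axioms.

A model of the old axioms expands to a model of the new ones. Let $X_g$ hold at $u$ iff every path from $u$ whose label is accepted from $g$ ends in $C$.

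Conversely, take a model of the new axioms. Reinterpret each $R$ as the set of pairs joined by a path with label in $L_R$. This satisfies $\mathcal R$, only enlarges roles, and leaves simple roles unchanged. By induction on concepts, using monotonicity, an element that satisfied the rewritten form of a subconcept now satisfies the original. ABox assertions remain true.

Now apply the usual translation into $\mathcal C^2$. A nominal $\{a\}$ becomes a predicate $O_a$ with exactly one element, and $O_a(a)$ is added to the data if $a$ occurs in the ABox. For cardinality assertions, define predicates $r_{S,A}(x,y)\leftrightarrow S(x,y)\wedge A(y)$ in $\Phi$. Each number restriction keeps its bound and direction, and all new bounds are 0 or 1. Hence the construction commutes with relaxation. □

*Remark.* Of the RBox, this proof needs only that the role chains implying each role form a regular language. This also holds in $\mathcal{SROIQ}$ as defined in [8]. Its other features are two-variable conditions that survive the enlargement of non-simple roles. Our results therefore extend to $\mathcal{SROIQ}$ templates, with ABoxes as in Section 2.1.

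**Lemma A.1.** *An instance has models and $N$-models over the same domains. This holds for every $N\geq1$ that is at least as large as all its bounds.*

*Proof.* In an $N$-model, each atom $A(x)$ implies the subformula that it replaced. By monotonicity, $\Phi(\bar n)$ holds. The rewritten data imply the original data.

Conversely, given a model, interpret each $A$ as the truth set of the replaced subformula. From $u\in A$, let $f$ lead to exactly $\max(t,0)$ witnesses of $\psi$ in the at-least case, and to all witnesses of $\neg\psi$ in the at-most case. Other elements have no $f$-successors. Let $f_r^{\geq}$ select, at each element, as many $r$-successors as the largest lower bound asserted for it, and none if there is no such assertion. Let $A_r$ hold exactly where an upper bound on $r$ is asserted, and let $f_r^{\leq}$ consist of the $r$-edges starting in $A_r$. □

### A.2 Complexity

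**Proof of Lemma 4.8.** Call a block $i$ *large* if $s_i\geq2mN+2$. By (L2) and (Q2), $\sum_{\tau\in M}e_{ij}^\tau\leq mNs_i$. Together with (L1), this gives, for all large $i,j$,

$$\sum_{\tau\text{ not silent}}e_{ij}^\tau\ \leq\ mN(s_i+s_j)\ <\ s_i(s_j-\delta_{ij}).\tag{1}$$

So by (Q1) there is a silent type $\sigma_{ij}$ with source $\pi_i$ and target $\pi_j$.

Regard the sizes of large blocks and all $e_{ij}^\tau$ as unknowns, and keep everything else fixed. Impose:

- (L1) and (Q2);
- (Q1) for the pairs of blocks that are not both large;
- $s_i\geq2mN+2$ for large $i$;
- $e_{ij}^\tau=0$ wherever this holds in the given blueprint.

This system is linear and solvable. With extra unknowns for inequalities and parities, it has $O(\kappa^2)$ equations and unknowns. Its coefficients and right-hand sides have absolute value at most $(2mN+2)^2$. By (F1), it has a solution bounded by $(2\kappa N)^{O(\kappa^2)}$.

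This solution again satisfies (1), whose derivation did not use (Q1). For each unordered pair of large blocks $i,j$, possibly equal, reset the silent entries between them to zero and put $\Delta=s_i(s_j-\delta_{ij})-\sum_\tau e_{ij}^\tau$. By (1), $\Delta>0$. Write $\sigma=\sigma_{ij}$.

- If $i\neq j$, add $\Delta$ to $e_{ij}^\sigma$ and to $e_{ji}^{\sigma^-}$.
- If $i=j$, then $\Delta$ is even by (L1). Add $\Delta/2$ to $e_{ii}^\sigma$, and then add $\Delta/2$ to $e_{ii}^{\sigma^-}$.

Now (Q1) holds everywhere, and (L1), (L2) and (Q2) are kept. The only entries that may have changed from zero to nonzero are silent entries between large blocks. The blocks $\iota(a)$ are not large, so (L3) holds. Silent types are copyable, so (L4) holds. The new entries are at most $s_is_j$, which gives the bound. □

### A.3 Soundness

**Proof of Lemma 4.4.** Form a directed multigraph on the vertex set $\Theta$, with loops allowed. For each $w\notin\{u,v\}$, it has an arc from $\mathrm{tp}(u,w)$ to $\mathrm{tp}(v,w)$. It has one more arc, from $\mathrm{tp}(u,v)$ to $\mathrm{tp}(v,u)$. The out-degree of $\tau$ is then $\deg_\tau(u)$, and its in-degree is $\deg_\tau(v)$.

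Reversing the arc of $w$ amounts to swapping $\mathrm{tp}(u,w)$ with $\mathrm{tp}(v,w)$, and $\mathrm{tp}(w,u)$ with $\mathrm{tp}(w,v)$. Reversing the last arc amounts to swapping $\mathrm{tp}(u,v)$ with $\mathrm{tp}(v,u)$. Since $\mathrm{tp}(u)=\mathrm{tp}(v)$, every set of reversals yields a coloured graph with properties 1 and 2.

Every finite multigraph has an orientation in which in-degree and out-degree differ by at most one at each vertex. Indeed, join the vertices of odd degree to a new vertex, orient each component along an Euler tour, and delete the new vertex. This orientation gives property 3. □

**Lemma A.2.** *Let types $\pi_i$, sizes $s_i$ and numbers $e_{ij}^\tau$ satisfy (L1) and (Q1). Then there is a coloured graph, partitioned into sets $V_i$ of $s_i$ elements of type $\pi_i$, such that:*

1. *for $u\in V_i$ and $\tau\in\Theta$, the degree $\deg_\tau(u)$ is the floor or the ceiling of $\frac1{s_i}\sum_je_{ij}^\tau$;*
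2. *if $i\neq j$ and $s_i=s_j=1$, the pair in $V_i\times V_j$ has the colour $\tau$ with $e_{ij}^\tau=1$.*

*Proof.* For each unordered pair of distinct blocks $i,j$, give colour $\tau$ to $e_{ij}^\tau$ pairs of $V_i\times V_j$, and colour the reverse pairs accordingly. Inside $V_i$, allot $e_{ii}^\tau/2$ unordered pairs to each $\tau=\tau^-$. Allot $e_{ii}^\tau$ unordered pairs, oriented arbitrarily, to each set $\{\tau,\tau^-\}$ with $\tau\neq\tau^-$. By (L1) and (Q1), this defines a coloured graph. It has property 2 and satisfies $\sum_{u\in V_i}\deg_\tau(u)=\sum_je_{ij}^\tau$.

While two elements of one $V_i$ differ by at least 2 in some degree, apply Lemma 4.4 to them. This keeps property 2 and the sums above. It strictly decreases the natural number $\sum_{u,\tau}\deg_\tau(u)^2$, so the process stops. Then property 1 holds. □

The following notion lies between blueprints and models. A *seed* consists of a mode, a finite coloured graph, an interpretation of the individuals in it, and vectors $z(u)\in\mathbb N^M$. Write $\mathrm{st}^+(u)=\mathrm{st}(u)+z(u)$. Call $u$ a *prototype* if $\mathrm{tp}(u)\in\Pi_\infty$ and $\deg_\tau(u)=0$ for all non-copyable $\tau$. We require:

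- **(S1)** $\mathrm{st}^+(u)$ is admissible for $\mathrm{tp}(u)$. If $z_\tau(u)>0$, then $\tau\in M_\infty$ and $\tau$ has source $\mathrm{tp}(u)$.
- **(S2)** The rewritten data hold, with cardinality assertions evaluated on $\mathrm{st}^+$.
- **(S3)** Each $\pi\in\Pi_\infty$ is the type of a prototype. For each $\tau\in M_\infty$, some prototype $u$ has $\mathrm{st}^+_\tau(u)>0$.

**Lemma A.3.** *Every seed extends to an $N$-model. A seed with the empty mode is itself an $N$-model.*

*Proof.* In the empty mode $z=0$, which gives the second claim. For the first, let $\mathrm{st}^+$ always refer to the seed. We keep a first-in, first-out queue of *demands* $\langle u,\tau\rangle$, where $\tau\in M_\infty$ has source $\mathrm{tp}(u)$. Initially it contains $z_\tau(u)$ copies of each $\langle u,\tau\rangle$.

To serve $\langle u,\tau\rangle$, remove it and choose a prototype $\rho$ of the seed whose type is the target of $\tau$. If $\tau^-\in M$, then $\tau^-\in M_\infty$, and we choose $\rho$ with $\mathrm{st}^+_{\tau^-}(\rho)>0$. This is possible by (S3). Add a new element $v$ with $\mathrm{tp}(v)=\mathrm{tp}(\rho)$ and colour its pairs as follows.

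- Put $\mathrm{tp}(u,v)=\tau$.
- If $\mathrm{tp}(w)\notin\Pi_\infty$, then $w$ lies in the seed and differs from $u$ and $\rho$. Put $\mathrm{tp}(v,w)=\mathrm{tp}(\rho,w)$.
- Join $v$ to every remaining element by a silent type, which the mode provides.

For each $\tau'\in M_\infty$, enqueue $\mathrm{st}^+_{\tau'}(\rho)$ demands $\langle v,\tau'\rangle$, with one fewer if $\tau'=\tau^-$.

Consider, for each element, its current star plus its pending demands. For $u$ this sum is unchanged. No other old element sends a message to $v$, since the types $\mathrm{tp}(\rho,w)$ are copyable. So their sums are unchanged too.

For $v$ the sum is $\mathrm{st}^+(\rho)$. This holds by construction at the types in $M_\infty$ and at the message types with target outside $\Pi_\infty$. At all other message types both vectors are zero, because $\rho$ is a prototype.

Every demand is eventually served. In the limit, each seed element $u$ has star $\mathrm{st}^+(u)$, and each new element has the type and the vector $\mathrm{st}^+$ of its prototype as its star. By (S1) and (S2), the limit is an $N$-model. □

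**Proof of Theorem 4.9, soundness.** Apply Lemma A.2 to the blueprint. Interpret each individual $a$ as the element of $V_{\iota(a)}$, and put $z(u)=z_i$ for $u\in V_i$. By (Q2), each $u\in V_i$ has star exactly $d_i$. Elements of prototype blocks are prototypes. Thus (L2)–(L4) give (S1)–(S3), and Lemmas A.3 and A.1 apply. □

### A.4 Completeness

**Lemma A.4.** *If an instance has an $N$-model, then it has a seed. If the model is finite, the mode can be taken to be empty.*

*Proof.* A finite $N$-model is a seed with the empty mode and $z=0$. Suppose the model is infinite. Call a 1-type or 2-type *frequent* if it is realized infinitely often. Each element sends at most $mN$ messages. Hence a frequent message type is sent by infinitely many elements, and its source is frequent.

Let $\Pi_\infty$ be the set of frequent 1-types. Let $M_\infty$ be the set of frequent message types with frequent target. The first two conditions of Definition 4.2 follow. For the third, take disjoint sets of $2mN+1$ elements of types $\pi$ and $\pi'$. At most $2mN(2mN+1)$ of the $(2mN+1)^2$ pairs between them are not silent, so some pair is silent.

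Let $F$ consist of the named elements, the elements whose 1-type is not frequent, and both ends of every pair whose 2-type is not frequent. This set is finite.

Let $u\notin F$ and $\tau=\mathrm{tp}(u,v)$. Then $\tau$ and $\tau^-$ are frequent. If the target of $\tau$ is frequent and $\tau\in M$, then $\tau\in M_\infty$. If the target is not frequent, then $\tau^-\notin M$ by the first paragraph. So $\tau$ is copyable.

Extend $F$ to a finite set $V$ by choosing, outside $F$, an element of each type in $\Pi_\infty$ and a sender of each type in $M_\infty$. Restrict the model to $V$. For $\tau\in M$, let $z_\tau(u)$ count the $v\notin V$ with $\mathrm{tp}(u,v)=\tau$. If this number is positive, then $\tau\in M_\infty$, since such a $v$ is outside $F$. Now $\mathrm{st}^+(u)$ is the star of $u$ in the model, which gives (S1) and (S2). The chosen elements witness (S3). □

**Proof of Theorem 4.9, completeness.** By Lemmas A.1 and A.4 there is a seed, with the empty mode in the finite case. Let $U$ consist of its named elements and at most $|\Pi|+|\Theta|$ prototypes witnessing (S3).

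Consider all seeds with the same mode, elements, 1-types and interpretation of individuals in which (S3) is witnessed inside $U$. Choose one that minimizes

$$\sum_u\bigl(\|\deg(u)\|^2+\|z(u)\|^2\bigr),\tag{2}$$

where the norm is Euclidean.

Suppose that distinct $u,v\notin U$ have the same 1-type, and that $\langle\deg(u),z(u)\rangle$ and $\langle\deg(v),z(v)\rangle$ agree modulo 2. Apply Lemma 4.4 to $u$ and $v$. Each sum $\deg_\tau(u)+\deg_\tau(v)$ is even, so both elements receive the mean of the two degree vectors. Replace $z(u)$ and $z(v)$ by their mean, which is also integral.

Condition (S1) is kept, because admissibility is convex. The elements of $U$ keep their degree vectors, their vectors $z$ and the colours among them. So (S2) holds, and (S3) is still witnessed inside $U$. By strict convexity, (2) has decreased unless the two vectors were equal. By minimality, they were equal.

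Hence the triple $\langle\mathrm{tp}(u),\deg(u),z(u)\rangle$ takes at most $|\Pi|\cdot4^{|\Theta|}$ values outside $U$. Form one block for each value and one for each element of $U$. This gives at most $\kappa_0+\ell$ blocks.

Let $s_i$ be the size of block $i$, and let $\pi_i$, $d_i$ and $z_i$ be the common type, star and vector $z$ of its elements. Let $e_{ij}^\tau$ count the ordered pairs of colour $\tau$ from block $i$ to block $j$, and let $\iota(a)$ be the block of $a$. Conditions (L1), (Q1) and (Q2) hold by counting. Conditions (L2)–(L4) follow from (S1)–(S3). □

### A.5 The Approximate Procedure

**Proof of Theorem 4.12.** By Lemma 4.1 it suffices to treat $\Phi$. The mode is kept throughout, so the argument covers the finite case as well.

*Running time.* There are $O(q\log(2N))$ buckets, and the number of entries depends only on $\Phi$. So step 2 considers polynomially many choices. Each system has a bounded number of unknowns and is solved by (F2).

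*The answer "unsatisfiable" is correct.* Suppose $\Phi(\bar n)$ is satisfiable. By Theorem 4.9 and Lemma 4.8, it has a blueprint with at most $\kappa_0$ blocks and entries at most $H(\kappa_0)$. For its mode, types and buckets, the system of step 2(a) is solvable.

Put $\lambda=1+\eta/8$. In any solution of this system, each entry is within a factor $\lambda$ of its value in the blueprint. For $s_j\geq2$, the number $s_j-1$ is within a factor $1+\eta/4\leq\lambda^2$ of its value. In a heavy equation, the ratio of the two sides thus lies in $[\lambda^{-4},\lambda^4]\subseteq[1-\eta,1+\eta]$. So every solution is a $q$-blueprint, and step 3 is not reached.

*The other answer is correct.* Take a $q$-blueprint. We first make (Q1) exact. Consider an unordered pair of blocks $i,j$, possibly equal, whose equation (Q1) is heavy. Put $G=s_i(s_j-\delta_{ij})$, which is symmetric in $i$ and $j$, and $\Delta=G-\sum_\tau e_{ij}^\tau$. Choose $\tau$ with $e_{ij}^\tau$ maximal. Then

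$$e_{ij}^\tau\geq\frac{(1-\eta)G}{\theta}\geq\frac{G}{2\theta},\qquad|\Delta|\leq\eta G\leq2\theta\eta\,e_{ij}^\tau.\tag{3}$$

If $i\neq j$, add $\Delta$ to $e_{ij}^\tau$ and to $e_{ji}^{\tau^-}$. If $i=j$, then $\Delta$ is even by (L1), and we add $\Delta/2$ to $e_{ii}^\tau$ and then $\Delta/2$ to $e_{ii}^{\tau^-}$.

After doing this for all such pairs, (L1) and (Q1) hold exactly. Each entry has changed by at most the fraction $2\theta\eta<1$ of its value. In particular, zero entries are still zero.

Suppose that a changed entry $e_{ij}^\tau$ has $\tau\in M$. Its old value satisfies (3), so

$$(1+\eta)\,s_id_{i\tau}\ \geq\ e_{ij}^\tau\ \geq\ \frac{s_i(s_j-1)}{2\theta}\ \geq\ 6q\,s_i .$$

Thus $d_{i\tau}>2q$. Consequently, every equation (Q2) that is not heavy is still exact. For a heavy one, the new entries satisfy

$$\Bigl|\frac1{s_i}\sum_je_{ij}^\tau-d_{i\tau}\Bigr|\ \leq\ \bigl((1+\eta)(1+2\theta\eta)-1\bigr)d_{i\tau}\ \leq\ 5\theta\eta\,d_{i\tau}\ =\ \frac{d_{i\tau}}{2q}.$$

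Apply Lemma A.2 and put $z(u)=z_i$ for $u\in V_i$. Rounding adds no error in the exact case. In the heavy case it adds less than $1<d_{i\tau}/(2q)$. Therefore

$$|\deg_\tau(u)-d_{i\tau}|\leq d_{i\tau}/q\qquad\text{for all }u\in V_i\text{ and }\tau\in M.\tag{4}$$

By (4), each integer $\mathrm{cnt}_h(\pi_i,\mathrm{st}^+(u))$ lies between $1-1/q$ and $1+1/q$ times $\mathrm{cnt}_h(\pi_i,d_i+z_i)$. So these integers satisfy the relaxed rules and are at most $2N$. Elements of prototype blocks are prototypes. By (4), $\mathrm{st}^+(u)$ is positive wherever $d_i+z_i$ is, so (S3) holds.

The $q$-relaxation has the same formula $\alpha$ as $\Phi(\bar n)$, and its rules are the relaxed ones. We have therefore built a seed for it, with $2N$ in place of $N$. Lemmas A.3 and A.1 give a model. □

### A.6 Diophantine Sets and Hardness

**Proof of Lemma 3.2.** Let $P$ and $Q$ define $Z$.

*Step 1: variables bounded by single parameters.* Put $p_0=n_0=1$ and $b=1+n_0+n_1+\dots+n_k$. Since $b\geq2$ and $b>n_i$ for all $i$, there is a constant $\gamma$ with $Q(\bar n)<b^\gamma$ for all $\bar n$. Then $\bar n\in Z$ iff

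$$P(\bar n,\bar y)^2+\sum_j\bigl(y_j+y_j'-Q(\bar n)\bigr)^2=0$$

has a solution in natural numbers below $b^\gamma$.

These numbers are exactly the values of $\sum_{g<\gamma}b^g(x_{g,0}+\dots+x_{g,k})$ with $0\leq x_{g,i}\leq n_i$. Substitute such an expression, with fresh variables, for each $y_j$ and $y_j'$. Replace each $n_i$ by a variable that is *pinned* to the value $n_i$. Multiply by a variable pinned to $n_0$, expand, and move the negative terms to the other side.

We obtain an equation $F_1(\bar x)=F_2(\bar x)$. Each side is a sum of nonempty products of variables, with repetitions allowed. Each variable $x_j$ has an index $i(j)\in\{0,\dots,k\}$, and it either ranges over $\{0,\dots,n_{i(j)}\}$ or is pinned to $n_{i(j)}$. The equation is solvable under these conditions iff $\bar n\in Z$.

*Step 2: the TBox.* For $0\leq i\leq k$, include $E_i\sqsubseteq({=}p_i\,r.\top)$. Let $\mathrm{Fan}_i(C,Y,D)$ abbreviate the following axioms, with a fresh name $J$ at each use:

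$$C\sqsubseteq({=}1\,r.J),\qquad J\sqsubseteq({=}1\,r^-.C)\sqcap E_i\sqcap\forall r.(Y\sqcup D),\qquad D\sqsubseteq({=}1\,r^-.J).$$

For each variable $x_j$, include $\mathrm{Fan}_{i(j)}(\{o\},\bot,B_j)$ and $X_j\sqsubseteq B_j$. If $x_j$ is pinned, also include $B_j\sqsubseteq X_j$.

Let $\mathrm{Prod}_j(C,C')$ abbreviate the following, with $i=i(j)$ and a fresh name $W$ at each use:

$$\mathrm{Fan}_i(C,\bot,W),\qquad C'\sqsubseteq W,\qquad\mathrm{Fan}_i(C,\,B_j\sqcap\neg X_j,\,C'),\qquad\mathrm{Fan}_i(C,\,X_j,\,W\sqcap\neg C').$$

For each summand $x_{j_1}\cdots x_{j_l}$ of $F_1$ or $F_2$, put $C_0=\{o\}$, take fresh names $C_1,\dots,C_l$, and include $\mathrm{Prod}_{j_g}(C_{g-1},C_g)$ for $1\leq g\leq l$. Declare the last names $C_l$ of all summands pairwise disjoint. Let $U_1$ and $U_2$ be their unions over $F_1$ and $F_2$, respectively. Finally, include $U_1\sqsubseteq({=}1\,r.U_2)$ and $U_2\sqsubseteq({=}1\,r^-.U_1)$.

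*Step 3: a model gives a solution.* Consider $\mathrm{Fan}_i(C,Y,D)$ in any model where $C$ and $Y$ are finite. Then $|J|=|C|$, so exactly $n_i|C|$ edges leave $J$. Exactly $|D|$ of them end in $D$. The others end in $Y$, and there are at most $|C||Y|$ of those. Hence $D$ is finite and

$$|C|\,(n_i-|Y|)\ \leq\ |D|\ \leq\ n_i|C|.\tag{5}$$

It follows that $|B_j|=n_{i(j)}$, so $x_j=|X_j|$ is an allowed value. In $\mathrm{Prod}_j(C,C')$ with finite $C$, three applications of (5) give

$$|W|=n_i|C|,\qquad|C'|\geq x_j|C|,\qquad|W|-|C'|\geq(n_i-x_j)|C|.$$

Together these force $|C'|=x_j|C|$. By induction, the last set of each summand has the value of that summand as its size. The bijection between $U_1$ and $U_2$ gives $F_1(\bar x)=F_2(\bar x)$.

*Step 4: a solution gives a finite model.* Choose $\{o\}$ and all sets $B_j$, $W$ and $J$ pairwise disjoint, with the sizes computed in Step 3. Choose the subsets $X_j$ and $C'$ with the sizes computed there. Let $E_i$ be the union of the sets $J$ from all uses of $\mathrm{Fan}_i$.

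In each use of $\mathrm{Fan}_i(C,Y,D)$, the sets $Y$ and $D$ are disjoint and $|D|=|C|(n_i-|Y|)$. Add $r$-edges forming a bijection from $C$ to $J$. Link each element of $J$ to all of $Y$ and to its own $n_i-|Y|$ elements of $D$. Finally, add a bijection from $U_1$ to $U_2$.

The edges entering or leaving a set $J$ are only those added for its own use of $\mathrm{Fan}$. The only edges with neither end in a set $J$ are those of the final bijection. Hence all axioms hold. □

**Proof of Theorem 4.10.** By Lemma 4.1, Lemma 4.8 and Theorem 4.9, the exact procedure is correct. It guesses $O(\kappa^2)$ entries of $O(\kappa^2\log(2\kappa N))$ bits each, where $\kappa\leq\kappa_0+\ell$, and checks them in polynomial time.

For hardness, use the injective pairing $[u,v]=(u+v)^2+u$, which satisfies $u,v\leq[u,v]$. The set

$$Z=\{n\mid n=[[a,b],c]\text{ and }ax^2+by=c\text{ for some }a,b,c,x,y\leq n\}$$

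is bounded Diophantine, since two equations combine into a sum of squares. If $ax^2+by=c$ is solvable, then it has a solution with $x,y\leq c$. So $\langle a,b,c\rangle\mapsto[[a,b],c]$ reduces the problem of (F3) to $Z$. Now apply Lemma 3.2. □

**Proof of Theorem 4.11.** By Lemmas 3.2 and 4.1, it remains to show that $\mathrm{Sat}(\Phi)$ and $\mathrm{FinSat}(\Phi)$ are bounded Diophantine. With empty data, $N$ is a linear polynomial in $\bar n$, so $H(\kappa_0)$ is a polynomial in $\bar n$.

There are finitely many choices of a mode, at most $\kappa_0$ blocks and their types, independently of $\bar n$. For each choice, Definition 4.3 is a Boolean combination of polynomial inequalities in $\bar n$, the entries, and extra unknowns for the halves of the even entries. By Theorem 4.9 and Lemma 4.8, $\bar n\in\mathrm{Sat}(\Phi)$ iff the disjunction over all choices has a solution bounded by $H(\kappa_0)$. For $\mathrm{FinSat}(\Phi)$, use only the empty mode.

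Remove negations by rewriting $\neg(a\leq b)$ as $b+1\leq a$. Replace each $a\leq b$ by $a+w-b=0$ with a fresh unknown $w$, which can be bounded by a polynomial in $\bar n$. Replace disjunctions by products and conjunctions by sums of squares. The result is a single polynomial equation. Any common polynomial bound that dominates the bounds above may be used, because every blueprint yields a model. □

**Proof of Corollary 4.13.** For item 1, apply Theorem 4.12 with $q=N+1$. For item 2, Theorem 4.9 and Lemma 4.8 give a model with at most $\kappa_0H(\kappa_0)$ elements, and Lemma 4.1 preserves the domain.

For the last claim, the set of zeros in $\mathbb N^k$ of any integer polynomial is bounded Diophantine, and Lemma 3.2 is effective. It is undecidable whether such a set is nonempty [13]. □
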